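\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\IP}{\textsc{IP}}
\newcommand{\Est}{\textsc{Estimate}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\epsilon}

\title{Estimating the Distance Between Unknown Matrices\\ by Counting Nonzero Row and Column Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $\bA$ and $\bB$ be unknown real $n\times n$ matrices that differ in $D\ge 1$ entries. An \textsc{Inner Product} (\IP) query returns the inner product of one row or column of either matrix with a vector in $\{0,1\}^n$. Bishnu, Ghosh and Mishra proved that, with high probability, $(n/\sqrt D)\,\mathrm{poly}(\log n,1/\eps)$ such queries suffice for a $(1\pm\eps)$-approximation to $D$. We give a short proof of their theorem. In a small random submatrix of $\bA-\bB$, the nonzero entries usually lie in a single row or column, and their number is then determined by which row sums and column sums vanish. This reduces the problem to estimating the biases of three coins. The only outside tool in the proof is the Chernoff bound. With probability at least $1-\delta$, the algorithm is correct and makes $\Oh(\eps^{-4}\log(2/\delta)\,n/\sqrt D)$ queries. For fixed $\eps$ and fixed $\delta\le 1/3$, this matches their lower bound up to a constant factor.
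\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that two large matrices can be examined only through sums of entries taken within one row or one column. How many such sums are needed to estimate the number of positions where the matrices disagree? Bishnu, Ghosh and Mishra~\cite{BGM21} answered this question up to polylogarithmic factors. Their algorithm has several layers: an estimator for the distance between two rows, an almost uniform sampler of the mismatches in a row, a partition of the rows into large and small buckets, and a reduction to symmetric matrices. We show that all of these can be dropped. The algorithm below never estimates the distance between two rows and never searches for a mismatch. It asks both matrices the same random queries and counts how often the answers differ.

\paragraph*{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\one_S$ for the indicator vector of $S\subseteq[n]$. Row $i$ and column $j$ of $\bA$ are $\bA(i,*)$ and $\bA(*,j)$. A \emph{line} is a row or a column. An \emph{$s$-set} is a subset of $[n]$ of size $s$. All random choices are uniform and independent. A number $P$ is a $(1\pm\eps)$-approximation to $Q$ if $|P-Q|\le\eps Q$.

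\subsection{Query oracle, problem statement and results}

\begin{defi}[Matrix distance]
The distance between $\bA,\bB\in\R^{n\times n}$ is
\[
D=\bigl|\{(i,j)\in[n]^2:\bA(i,j)\ne\bB(i,j)\}\bigr|.
\]
\end{defi}

\begin{defi}[\textsc{Inner Product} oracle]
An \IP{} query to a matrix names one of its lines and a vector $\mathbf v\in\{0,1\}^n$. The answer is the inner product of that line with $\mathbf v$.
\end{defi}

\begin{theo}[Main result]\label{theo:main}
There is a randomized algorithm that takes $n$ and $\eps,\delta\in(0,1)$, has \IP{} access to unknown matrices $\bA,\bB\in\R^{n\times n}$, and behaves as follows. If $D\ge1$, then with probability at least $1-\delta$ it returns a $(1\pm\eps)$-approximation to $D$ after
\[
\Oh\left(\frac{n}{\sqrt D}\cdot\frac{\log(2n/\delta)}{\eps^4}\right)
\]
queries. If $D=0$, it always returns $0$. No run makes more than $\Oh(n\,\eps^{-4}\log(2n/\delta))$ queries.
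\end{theo}

Taking $\delta=1/\mathrm{poly}(n)$ gives the main theorem of~\cite[Theorem~1.2]{BGM21}. There too, the query bound is proved on the high-probability event, and Remark~\ref{rem:sure} shows that this is unavoidable. A more careful union bound removes the factor $\log n$.

\begin{theo}[No logarithmic loss]\label{theo:nolog}
Theorem~\ref{theo:main} holds with $\log(2/\delta)$ in place of $\log(2n/\delta)$.
\end{theo}

\subsection{Related work}

The nonzero entries of $\bA-\bB$ are the edges of a bipartite graph, so the problem is one of edge estimation. That subject begins with Feige~\cite{Fei06} and with Goldreich and Ron~\cite{GR08}, whose bucketing scheme is the one seen in~\cite{BGM21}. Eden, Ron and Seshadhri~\cite{ERS19} replaced bucketing by a degree ordering, and Eden and Seshadhri~\cite{ES26} recently gave a streamlined account of that algorithm. The shortest route to the theorem of~\cite{BGM21} that we can assemble from earlier work is to run this algorithm on the bipartite graph. However, \IP{} supplies neither degrees nor random neighbors. They have to be simulated by $\ell_0$-estimation and $\ell_0$-sampling (see~\cite{KNW10,JST11}), and the analysis has to tolerate the resulting errors. Our proof uses no degrees, neighbors or ordering, and so needs neither subroutine.

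Several of our ingredients are borrowed. Sampling about $n/\sqrt D$ vertices and examining the subgraph they induce is a standard step in edge estimation with independent set queries~\cite{BHRRS18,AHL26}. Its known weakness is the variance caused by edges with a common endpoint; see the discussion in~\cite[Section~2.1]{AMM22}. Testing whether a random subset has nonzero sum is the basic operation of $\ell_0$ sketches. Our doubling search follows the schedule of~\cite[Algorithm~2]{ES26}, and summing its failure probabilities as a geometric series, as we do for Theorem~\ref{theo:nolog}, is also done in~\cite{ES26,AHL26}. What we have not seen elsewhere is the estimator of Section~\ref{sec:scale}, which rests on the fact that a star has one edge fewer than it has vertices.

\paragraph*{Organization of the paper.}
Section~\ref{sec:scale} estimates the distance using submatrices of one fixed size. Section~\ref{sec:main} searches for the right size and completes the proof of Theorem~\ref{theo:main}. Section~\ref{sec:tight} proves Theorem~\ref{theo:nolog} and compares it with the known lower bound. The Chernoff bound is stated in Appendix~\ref{sec:prob}.

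\section{Matrix distance at a fixed scale}\label{sec:scale}

Put $\bM=\bA-\bB$. This matrix has $D$ nonzero entries, and an \IP{} query to it costs one query to $\bA$ and one to $\bB$. For $s\in[n]$, a \emph{random $s\times s$ submatrix} of $\bM$ is obtained by keeping a random $s$-set of rows and a random $s$-set of columns. Its expected number of nonzero entries is
\[
x_s=\frac{s^2}{n^2}\,D .
\]

\begin{lem}[Estimating the distance w.r.t.\ a parameter $s$]\label{lem:scale}
Let $K$ be a positive integer and $s\in[n]$. The procedure $\Est(s,K)$ of Section~\ref{ssec:proof} makes $8Ks$ \IP{} queries and returns a number $y_s$. If $x_s\le1$ and $\eta\in(0,1)$, then with probability at least $1-6e^{-\eta^2K/3}$,
\[
|y_s-x_s|\le 2x_s^2+3\eta .
\]
For $s=1$ the term $2x_s^2$ can be omitted.
\end{lem}

\subsection{Technical preliminaries to prove Lemma~\ref{lem:scale}}

Call two nonzero entries of a matrix a \emph{skew pair} if they lie in different rows and in different columns. For a matrix $\bN$, let
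\begin{itemize}
\item $z$ be the number of nonzero entries, and $w$ the number of unordered skew pairs;
\item $r$ be the number of rows with nonzero sum, and $c$ the number of columns with nonzero sum;
\item $b=\min\{r,c,1\}$.
\end{itemize}
Clearly $0\le b\le r\le z$ and $0\le c\le z$.

\begin{lem}[Counting nonzero entries from line sums]\label{lem:count}
Every real matrix $\bN$ satisfies $|r+c-b-z|\le 4w$.
\end{lem}

\begin{proof}
Suppose $w=0$. Then all nonzero entries lie in one line. Indeed, if two of them share a row, then a nonzero entry outside that row would have to share a column with both; the same holds with rows and columns exchanged. By symmetry, let the line be a row. Each column has at most one nonzero entry, so $c=z$. Also $r\le\min\{z,1\}$, so $b=r$. Hence $r+c-b=z$.

Suppose $w\ge1$, and fix a skew pair at positions $(i,j)$ and $(i',j')$. A nonzero entry that belongs to no skew pair shares a line with both of these, so it is at $(i,j')$ or $(i',j)$. Thus $z\le 2w+2\le4w$. Since $0\le r+c-b\le 2z$, we get $|r+c-b-z|\le z\le 4w$.
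\end{proof}

Note that the entries of a line are allowed to cancel. If the only nonzero row sums to zero, then $r$ and $b$ vanish together.

\subsection{Proof of Lemma~\ref{lem:scale}}\label{ssec:proof}

From now on $z,w,r,c,b$ refer to a random $s\times s$ submatrix $\bN$ of $\bM$, so $\E[z]=x_s$.

\paragraph*{Skew pairs are rare.}
If $s=1$, then $w=0$. If $s\ge2$, each of the at most $D^2/2$ skew pairs of $\bM$ survives in $\bN$ with probability $\bigl(\frac{s(s-1)}{n(n-1)}\bigr)^2\le\frac{s^4}{n^4}$, so $\E[w]\le x_s^2/2$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:bias}
\bigl|\,\E[r]+\E[c]-\E[b]-x_s\,\bigr|\le 2x_s^2,
\end{equation}
and the left side is $0$ when $s=1$.

\paragraph*{The procedure.}
We estimate the three expectations separately. $\Est(s,K)$ performs the following independent tests.
\begin{enumerate}
\item \emph{Row test}, $Ks$ times: draw $i\in[n]$ and an $s$-set $C$. The test succeeds if $\langle\bM(i,*),\one_C\rangle\ne0$.
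\item \emph{Column test}, $Ks$ times: draw $j\in[n]$ and an $s$-set $R$. The test succeeds if $\langle\bM(*,j),\one_R\rangle\ne0$.
\item \emph{Block test}, $K$ times: draw an $s\times s$ submatrix of $\bM$ and query its $2s$ line sums. The test succeeds if some row sum and some column sum are nonzero.
\end{enumerate}
With $X_r,X_c,X_b$ denoting the three numbers of successes, it returns
\[
y_s=\frac{X_r+X_c-X_b}{K}.
\]
This takes $4Ks$ queries to $\bM$, hence $8Ks$ queries to $\bA$ and $\bB$.

\paragraph*{Concentration.}
A row test is distributed as the check of one randomly chosen row of $\bN$, so it succeeds with probability $\E[r]/s$. Likewise, a column test succeeds with probability $\E[c]/s$, and a block test with probability $\E[b]$. Therefore $X_r,X_c,X_b$ are binomial with means $K\E[r]$, $K\E[c]$, $K\E[b]$. Each mean is at most $K\E[z]=Kx_s\le K$. By the Chernoff bound (Lemma~\ref{lem:chernoff}), each count is within $\eta K$ of its mean except with probability $2e^{-\eta^2K/3}$. When all three are, $y_s$ is within $3\eta$ of $\E[r]+\E[c]-\E[b]$, and~\eqref{eq:bias} finishes the proof. \qed

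\begin{rem}
It matters that every row test and column test draws a fresh set. Let $\bM$ be a single row of ones, so that $D=n$, and let $s\approx\sqrt n$. Only about one submatrix in $\sqrt n$ meets this row, so averaging $r+c-b$ over whole submatrices would cost about $n$ queries. The expectation~\eqref{eq:bias} is unaffected by separating the tests, but each count becomes binomial.
\end{rem}

\section{Matrix distance at an unknown scale}\label{sec:main}

We now prove Theorem~\ref{theo:main}. Padding both matrices with zeros, we may assume that $n$ is a power of two. This preserves $D$ and at most doubles $n$, and a query to a padded matrix needs at most one query to the original.

\paragraph*{The algorithm.}
Set $\theta=\eps/300$ and $K=\lceil 3\theta^{-4}\ln(6n/\delta)\rceil$.
\begin{quote}
For $s=1,2,4,\dots,n$, compute $y_s=\Est(s,K)$. At the first $s$ with $y_s\ge\theta$, stop and return $y_s\,n^2/s^2$. If there is no such $s$, return $0$.
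\end{quote}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The rounds up to and including $s$ make at most $16Ks$ queries, so no run makes more than $16Kn$. If $D=0$, every test fails and the output is $0$.

Let $D\ge1$, and let $s^*$ be the least power of two with $x_{s^*}\ge2\theta$. Since $x_n=D\ge1$, we have $s^*\le n$. In each round $s\le s^*$, either $s=1$ and $x_s=D/n^2\le1$, or $x_s=4x_{s/2}<8\theta<1$. So Lemma~\ref{lem:scale} applies with $\eta=\theta^2$, and it fails with probability at most $6e^{-\theta^4K/3}\le\delta/n$. Imagine that all these rounds are run, whether or not the algorithm stops earlier. There are at most $n$ of them, so with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
|y_s-x_s|\le 2(8\theta)^2+3\theta^2=131\,\theta^2\le\frac{\eps\theta}{2}
\qquad\text{in every round } s\le s^*.
\end{equation}

Assume~\eqref{eq:good}. Then $y_{s^*}\ge2\theta-\theta/2>\theta$, so the algorithm stops in some round $s\le s^*$. In that round $x_s\ge y_s-\theta/2\ge\theta/2$, and~\eqref{eq:good} gives $|y_s-x_s|\le\eps x_s$. Multiplying by $n^2/s^2$ shows that the output is a $(1\pm\eps)$-approximation to $D$. Finally, $x_{s^*}\le1$ means $s^*\le n/\sqrt D$, so at most $16Kn/\sqrt D$ queries are made.
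\end{proof}

\section{Tightness of the query bound}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{theo:nolog}]
Run the same algorithm with $K=\lceil6\theta^{-4}\ln(9/\delta)\rceil$. Only the probability of~\eqref{eq:good} has to be checked again. Fix a round $s\le s^*$ and one of its three counts. This count is binomial with mean, and hence variance, at most $Kx_s$. The probability that it is more than $\theta^2K$ away from its mean is at most $x_s/(\theta^4K)\le x_s$ by Chebyshev's inequality, and at most $2e^{-\theta^4K/3}$ by Lemma~\ref{lem:chernoff}. It is therefore at most the geometric mean $\sqrt{2x_s}\,e^{-\theta^4K/6}$ of these bounds. The numbers $\sqrt{x_s}$ double from round to round and are at most $1$, so their sum is at most $2$. Hence~\eqref{eq:good} fails with probability at most $6\sqrt2\,e^{-\theta^4K/6}\le\delta$.
\end{proof}

By~\cite[Theorem~4.1]{BGM21}, distinguishing $D=0$ from $D\ge T$ with probability $2/3$ takes $\Omega(n/\sqrt T)$ \IP{} queries, for $1\le T\le n^2$. An estimator makes this distinction if it is cut off at its query budget for distance $T$. So for fixed $\eps$ and fixed $\delta\le1/3$, Theorem~\ref{theo:nolog} is optimal up to a constant factor.

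\begin{rem}\label{rem:sure}
The query bound cannot be required on every run. An estimator with success probability $2/3$ must, with positive probability, make at least $n/4$ queries on $\bA=\bB=\mathbf 0$. Otherwise it would too often overlook a single randomly placed mismatch. Take such a run, and set $\bA$ to $1$ at every position whose row and column are both avoided by the first $n/4$ queries. None of these answers changes, although now $D=\Omega(n^2)$. On the other hand, for $D\ge1$ and $\delta\le1/n$ our bound does hold in expectation, because the failure event contributes at most $\delta\cdot16Kn=\Oh(K)$ queries.
\end{rem}

\section{Conclusion}

The algorithm uses less than the \IP{} oracle offers. It only checks whether $\bA$ and $\bB$ give the same answer to a query, and Lemma~\ref{lem:count} uses no property of $\R$ beyond addition. Both theorems therefore hold for matrices over any abelian group, for example with parity queries over $\mathbb F_2$. Moreover, the answers affect only the decision to stop. If a number $T$ with $1\le T\le D$ is known, all rounds $s\le n/\sqrt T$ can be issued at once, which gives a non-adaptive algorithm with $\Oh(\eps^{-4}\log(2/\delta)\,n/\sqrt T)$ queries. We have not tried to optimize the power of $\eps$.

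\paragraph*{Open problem.}
How does the \IP{} query complexity of estimating $D$ depend on $\eps$?

\appendix
\section{A probability result}\label{sec:prob}

\begin{lem}[{Chernoff bound; see~\cite[Theorem~2.1]{JLR00}}]\label{lem:chernoff}
If $X$ is binomial with mean $\mu$ and $t>0$, then
\[
\pr\bigl(|X-\mu|\ge t\bigr)\le2\exp\left(-\frac{t^2}{2\mu+2t/3}\right).
\]
In particular, if $\mu\le K$ and $0<\eta<1$, then $\pr(|X-\mu|\ge\eta K)\le2e^{-\eta^2K/3}$.
\end{lem}

\end{document}
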